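# A Short Proof of Asymptotic Minimaxity in Multi-Target Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-target conformal prediction produces intervals that cover several unknown quantities at once. Wen, Ahmad, and Schniter (2025) balance these intervals by passing each nonconformity score through an empirical CDF, and they show that the calibrated threshold converges almost surely to its minimax value. Their proof uses the Glivenko–Cantelli theorem, the continuous mapping theorem, and a consistency theorem for sample quantiles. We give a proof that needs none of these. It counts the calibration points in a fixed box, and its only limit theorem is the strong law of large numbers for coin flips. The proof also removes the continuity hypothesis and lets the calibration and tuning sequences grow at unrelated rates.

## 1 Introduction

An image recovered from incomplete measurements is often used to estimate several quantities, such as image-quality metrics or pathology probabilities. Conformal prediction (Vovk et al., 2005) can supply an interval for each, so that all are correct together with probability at least $1-\alpha$. Many choices of intervals meet this requirement, and some cover one target far more often than necessary.

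To avoid this, Wen et al. (2025) seek the smallest possible value of the largest single-target coverage. They estimate the cumulative distribution function (CDF) of each score from tuning data, and then calibrate one threshold for the largest transformed score. Their main result, Theorem 2 of that paper, says that this threshold converges almost surely to the population minimax threshold.

The estimated CDFs are evaluated at a growing number of random points, so it is natural to think that they must be controlled uniformly. We show that they need not be. To compare the threshold with a given level $t$, it suffices to examine each estimated CDF at one deterministic point. This paper contributes the following:

1. We bound the threshold deterministically, according to how many calibration points lie in a box (Lemma 1).
2. We deduce the theorem of Wen et al. from the strong law for coin flips, under a weaker hypothesis (Theorem 2).
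3. We use the same bound to treat data split from a single stream, and to show that the weaker hypothesis is necessary.

The whole proof of the main theorem consists of equations (2)–(3), Lemma 1, and Appendix A.

## 2 Background

### 2.1 Multi-target conformal prediction

Beran (1988) balanced simultaneous confidence sets by transforming each statistic with its estimated CDF and taking a quantile of the maximum; see also Romano & Wolf (2010). In conformal prediction, Messoudi et al. (2021) search the diagonal of an empirical copula, and Timans et al. (2025) calibrate a maximum of ranks. All of these methods select a box whose sides end at marginal quantiles of a common level. Wen et al. (2025) estimate the marginals on separate tuning data, so that the split-conformal coverage guarantee applies. We use the population versions of these familiar boxes as a proof device.

### 2.2 Convergence of conformal thresholds

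Wen et al. (2025, Appendix A) first prove that sample quantiles are consistent, using Glivenko–Cantelli and two lemmas argued by contradiction. They then send the tuning size to infinity, using Glivenko–Cantelli again and the continuous mapping theorem. The calibration size is sent to infinity afterwards, so their argument establishes an iterated limit.

Angelopoulos et al. (2024, Theorem 5.6 and Corollary 5.7) treat general fitted scores. They show that the conformal threshold converges if the score distributions converge and the limiting quantile is unique. Applying that result here would leave most of the work inside the citation, and convergence of the scores would still have to be checked.

The shortest alternative we know is a standard perturbation argument, of the kind used for other conformal problems by Lei et al. (2018) and Ohn (2026). It has three steps:

1. Show that an order statistic moves by no more than the largest perturbation of the data.
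2. Bound that perturbation by Glivenko–Cantelli.
3. Apply sample-quantile consistency to the scores transformed by the true CDFs.

We borrow one elementary device from each of the two classical theorems in that argument. The textbook proof of Glivenko–Cantelli evaluates a CDF and its left limit on a grid (van der Vaart, 1998, Theorem 19.1). The textbook proof of quantile consistency compares a count with a rank (Serfling, 1980, Section 2.3). Our observation is that both can be done at the same single level. The grid, the uniform error bound, and the perturbation step then become unnecessary, as does a separate quantile theorem.

## 3 Minimax calibration through quantile boxes

We begin by describing the population threshold with boxes. We then use the same boxes to bound the finite-sample threshold, and finish with the convergence theorem. Throughout, $\alpha\in(0,1)$ and the number of targets $K$ are fixed, and $F(x-)$ denotes a left limit.

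### 3.1 Random variable perspective

Let $\mathbf S=(S_1,\dots,S_K)\in\mathbb R^K$ be a random vector of nonconformity scores. Its marginal CDFs $F_1,\dots,F_K$ are arbitrary and may have jumps. Let $T\triangleq\max_k F_k(S_k)$, with CDF $F_T$. The minimax threshold of Wen et al. (2025, Eq. 23) is

$$
\lambda_\star\triangleq\min\{\lambda: F_T(\lambda)\ge 1-\alpha\}\in[0,1]. \tag{1}
$$

For $t\in(0,1)$, let $q_k=q_k(t)\triangleq\min\{x\in\mathbb R:F_k(x)\ge t\}$. The minimum is attained by right-continuity. Then $F_k(x)<t$ exactly when $x<q_k$, and therefore

$$
F_k(q_k-)\le t\le F_k(q_k). \tag{2}
$$

By the same equivalence, the box $B_t\triangleq\prod_{k=1}^K(-\infty,q_k)$ satisfies

$$
\mathbf S\in B_t\iff T<t. \tag{3}
$$

### 3.2 Finite-sample case

Take calibration vectors $\mathbf S_1,\dots,\mathbf S_n$ and tuning vectors $\mathbf S'_1,\dots,\mathbf S'_m$, with components $S_{i,k}$ and $S'_{j,k}$. The method of Wen et al. (2025, Eqs. 24–27) computes

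$$
\widehat F_k(x)\triangleq\frac{|\{j\le m:S'_{j,k}\le x\}|}{m},\qquad
\overline S_i\triangleq\max_k\widehat F_k(S_{i,k}),\qquad
r_n\triangleq\lceil(1-\alpha)(n+1)\rceil .
$$

Its threshold $\widehat\lambda_{n,m}\in[0,1]$ is the $r_n$th smallest of $\overline S_1,\dots,\overline S_n$. We take $n\ge(1-\alpha)/\alpha$, so that $r_n\le n$. In their notation, $m$ is $n_{\mathsf{tune}}$, $\widehat\lambda_{n,m}$ is $\widehat\lambda(d_{\mathsf{cal}})$, and $\lambda_\star$ is $\widehat\lambda$.

Let $N_n(t)\triangleq|\{i\le n:\mathbf S_i\in B_t\}|$ be the number of calibration points in the box.

**Lemma 1.** *For any data and any $t\in(0,1)$,*

$$
N_n(t)\ge r_n\quad\Longrightarrow\quad\widehat\lambda_{n,m}\le\max_k\widehat F_k(q_k-), \tag{4}
$$

$$
N_n(t)< r_n\quad\Longrightarrow\quad\widehat\lambda_{n,m}\ge\min_k\widehat F_k(q_k). \tag{5}
$$

*Proof.* A point inside the box has $S_{i,k}<q_k$ for every $k$, so $\overline S_i\le\max_k\widehat F_k(q_k-)$. If there are at least $r_n$ such points, the $r_n$th smallest score obeys this bound.

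A point outside the box has $S_{i,k}\ge q_k$ for some $k$, so $\overline S_i\ge\min_k\widehat F_k(q_k)$. If fewer than $r_n$ points are inside, one of the $r_n$ smallest scores belongs to a point outside. This gives (5). $\square$

### 3.3 Asymptotically minimax

The conditions in (4)–(5) involve only the calibration data, and the bounds involve only the tuning data. Both are built from frequencies of fixed events, so the strong law applies to them directly.

**Theorem 2.** *Let $\mathbf S_1,\mathbf S_2,\dots$ be i.i.d. copies of $\mathbf S$. For each $k$, let $S'_{1,k},S'_{2,k},\dots$ be i.i.d. with CDF $F_k$. Assume that*

$$
F_T(t)>1-\alpha\quad\text{for every }t>\lambda_\star. \tag{6}
$$

*Then, with probability one, $\widehat\lambda_{n,m}\to\lambda_\star$ as $\min(n,m)\to\infty$.*

The proof is given in Appendix A.

Wen et al. assume that $F_T$ is continuous and strictly increasing at $\lambda_\star$. Strict increase alone gives (6), since $F_T(\lambda_\star)\ge1-\alpha$. Theorem 2 also requires no independence between the tuning and calibration data.

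Two conventions in their statement need comment. First, they phrase the i.i.d. assumption one component at a time, while their proof treats the maxima $\max_kF_k(S_{i,k})$ as i.i.d. copies of $T$. We have made this joint assumption explicit. By (3), our proof uses only that same property of the calibration data, and Appendix B shows that a purely componentwise assumption is insufficient. Second, they number the tuning samples $n+1,\dots,n+m$. If this is read as a moving block of one infinite sequence, their conclusion is Corollary 3(a) below.

## 4 Applications of the box bound

Lemma 1 is deterministic, so it applies to other sampling schemes and can also prove non-convergence. Nothing in this section is needed for Theorem 2.

### 4.1 Splitting a single data stream

**Corollary 3.** *Let $\mathbf S_1,\mathbf S_2,\dots$ be i.i.d. copies of $\mathbf S$, assume (6), and compute $\widehat\lambda_{n,m}$ with $\mathbf S'_j=\mathbf S_{n+j}$. Then:*

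*(a) $\lim_{n\to\infty}\lim_{m\to\infty}\widehat\lambda_{n,m}=\lambda_\star$ almost surely.*

*(b) $\widehat\lambda_{n,m_n}\to\lambda_\star$ almost surely for each deterministic sequence with $m_n/\log n\to\infty$.*

*Proof.* (a) Each shifted sequence is i.i.d. Hence, almost surely, the tuning limits (8) of Appendix A hold for all $n$ and all rational $t\in(0,1)$. Let $L_n$ be the $r_n$th smallest of the values $\max_kF_k(S_{i,k})$, $i\le n$. By (3), $N_n(t)\ge r_n$ exactly when $L_n<t$.

For these $t$, Lemma 1 and (8) give $\limsup_m\widehat\lambda_{n,m}\le t$ if $t>L_n$, and $\liminf_m\widehat\lambda_{n,m}\ge t$ if $t\le L_n$. All thresholds lie in $[0,1]$, so the inner limit exists and equals $L_n$. The two comparisons of $N_n(t)$ with $r_n$ in Appendix A then say that $L_n\to\lambda_\star$.

(b) By the inequality of Hoeffding (1963), an average of $m_n$ i.i.d. indicators differs from its mean by at least $\epsilon$ with probability at most $2e^{-2m_n\epsilon^2}$. This is summable in $n$ for every $\epsilon>0$. The Borel–Cantelli lemma therefore gives (8) along $(n,m_n)$, and the rest of Appendix A applies unchanged. $\square$

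For a moving block, some restriction on the limit is unavoidable, as Appendix B shows.

### 4.2 Necessity of the quantile condition

Condition (6) is the classical requirement that the quantile be unique. Ordinary sample quantiles oscillate when it fails (Feldman & Tucker, 1966), and Lemma 1 carries this obstruction over to the conformal threshold.

**Proposition 4.** *Under the sampling assumptions of Theorem 2, if (6) fails, then $\widehat\lambda_{n,m}$ does not converge to $\lambda_\star$ even in probability.*

*Proof.* Choose $t>\lambda_\star$ with $F_T(t)\le1-\alpha$. Then $t\in(0,1)$, and (1) forces $\Pr\{T<t\}=1-\alpha$. Thus $N_n(t)$ is binomial with parameters $n$ and $1-\alpha$. Since $r_n=(1-\alpha)n+O(1)$, the central limit theorem gives $\Pr\{N_n(t)<r_n\}\to1/2$. By the strong law and (2), the bound in (5) converges almost surely to a number at least $t$. Hence

$$
\liminf_{n,m\to\infty}\Pr\big\{\widehat\lambda_{n,m}>(\lambda_\star+t)/2\big\}\ge\tfrac12 .\qquad\square
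$$

## 5 Conclusion

Whether a quantile box contains at least $r_n$ calibration points decides which of two bounds the conformal threshold obeys. Together with the strong law for coin flips, this proves the asymptotic minimaxity theorem of Wen et al. (2025). Ties need no separate treatment, and the only condition on the score distribution is the necessary condition (6).

**Limitations.** We keep $K$ fixed, assume i.i.d. sampling, and give no convergence rate. Like the original theorem, our result concerns the threshold and makes no claim about interval lengths.

## Appendix A: Proof of Theorem 2

We use one classical result.

**Strong law for coin flips.** *If $X_1,X_2,\dots$ are i.i.d. with values in $\{0,1\}$, then $\frac1n\sum_{i=1}^nX_i\to\Pr\{X_1=1\}$ almost surely.*

*Proof of Theorem 2.* By the strong law, (2), and (3), the following countably many limits hold together with probability one. For every rational $t\in(0,1)$ and every $k$,

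$$
N_n(t)/n\to\Pr\{T<t\}\qquad(n\to\infty), \tag{7}
$$

$$
\widehat F_k(q_k-)\to F_k(q_k-)\le t,\qquad \widehat F_k(q_k)\to F_k(q_k)\ge t\qquad(m\to\infty). \tag{8}
$$

Fix such an outcome and such a $t$, and note that $r_n/n\to1-\alpha$.

- If $t>\lambda_\star$, then $\Pr\{T<t\}\ge F_T\big((\lambda_\star+t)/2\big)>1-\alpha$ by (6). So (7) gives $N_n(t)\ge r_n$ for all large $n$. By (4) and (8), $\limsup_{n,m\to\infty}\widehat\lambda_{n,m}\le t$.
- If $t<\lambda_\star$, then $\Pr\{T<t\}\le F_T(t)<1-\alpha$ by (1). So (7) gives $N_n(t)<r_n$ for all large $n$. By (5) and (8), $\liminf_{n,m\to\infty}\widehat\lambda_{n,m}\ge t$.

Now let $t$ tend to $\lambda_\star$ from each side. If $\lambda_\star$ is an endpoint of $[0,1]$, the missing bound holds because $\widehat\lambda_{n,m}\in[0,1]$. $\square$

## Appendix B: Sampling details

These two examples explain the conventions discussed in Section 3.3. In both, $F_T$ is continuous and strictly increasing on $[0,1]$.

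**A componentwise i.i.d. assumption is not enough.** Let $K=2$, and toss one fair coin for the whole experiment. On heads, all score vectors are i.i.d. uniform on the diagonal of $[0,1]^2$. On tails, they are i.i.d. uniform on the square. Each component sequence is then i.i.d. uniform, and $F_T(t)=(t+t^2)/2$ on $[0,1]$. Applied conditionally on the coin, Theorem 2 or Corollary 3 gives the limit $1-\alpha$ on heads and $\sqrt{1-\alpha}$ on tails. The value $\lambda_\star$ lies strictly between these two.

**A moving tuning block need not have an unrestricted almost-sure double limit.** In the setting of Corollary 3, take $K=1$, $\alpha=1/2$, and scores uniform on $[0,1]$, so that $\lambda_\star=1/2$. Disjoint blocks of length $m$ are independent, and each lies entirely above $3/4$ with probability $4^{-m}>0$. So, almost surely, for every $m$ there are infinitely many $n$ at which all tuning scores exceed $3/4$. By the strong law, at least $r_n$ calibration scores lie below $3/4$ for all large $n$. Thus $\widehat\lambda_{n,m}=0$ for pairs with $\min(n,m)$ arbitrarily large.
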